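\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{indentfirst}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}{Claim}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\opt}{opt}

\title[Approximating Optimum Bases of Convex Geometries]{Tight Conditional Bounds for Approximating Optimum Bases of Convex Geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finding an optimum implication basis of a convex geometry is known to be NP-hard. We give matching upper and conditional lower bounds for approximating one. On $n$ points, the ratio $n/(c\log n)$ is attainable in polynomial time for every constant $c$. If the implications of an optimum basis have size at most $k$, then so is the ratio $n^{1-c/k}$. Unless the clique problem has a randomized fixed-parameter algorithm, $c$ cannot be replaced by a computable, nondecreasing, unbounded function of $n$ in the first ratio or of $k$ in the second. For $0<a\leq 1$, the ratio $n^{1-a}$ is attainable in time $2^{O(n^a)}$ times a polynomial in the input size. The exponent $a$ in this running time is optimal under the randomized Satisfiability Hypothesis.
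\end{abstract}

\maketitle

\section{Introduction}

Convex geometries abstract the convex hull operator on a finite set of points. Their basic theory was developed by P. Edelman and R. Jamison \cite{EdJa85}, and later work is surveyed by K. Adaricheva and J.B. Nation \cite{AdNa16}. Like any finite closure system, a convex geometry can be described by a list of implications $A\to B$. Such a list is an \emph{optimum basis} if no equivalent list has a smaller sum of the numbers $|A|+|B|$.

D. Maier proved that optimum bases of general closure systems are NP-hard to find \cite{Mai80}. For a system on $n$ points, E. Boros and A. Gruber showed that approximation within $2^{\log^{1-o(1)}n}$ is NP-hard \cite{BoGr14}. They count clauses or literals, and the argument extends to the measure used here; see \cite{BCM26}. P.L. Hammer and A. Kogan gave an $(n-1)$-approximation \cite{HaKo93}. For the number of clauses, E. Boros, O. \v{C}epek and K. Makino recently lowered this ratio to $(\frac14+\delta)n$ \cite{BCM26}.

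For convex geometries, polynomial algorithms are known in several subclasses, by work of K. Kashiwabara and M. Nakamura \cite{KaNa13} and of K. Adaricheva \cite{Ada17}. A. Meunier, L. Nourine and S. Vilmin unified these results and characterized the optimum bases of every convex geometry \cite{MNV26}. T. Bichoupan proved that optimization over the whole class is NP-hard \cite{Bic22}. His theorem concerns exact solutions and leaves open how close an efficient algorithm can come to the optimum.

We answer this question in three forms. Throughout, $n$ is the number of points and $N$ is the input size.

First, the ratio $n/(c\log n)$ is attainable in polynomial time for every constant $c$. Unless the clique problem has a randomized fixed-parameter algorithm, this fails as soon as $c$ is a computable, nondecreasing, unbounded function of $n$.

Second, suppose that the implications of an optimum basis have size at most $k$. Then the ratio $n^{1-c/k}$ is attainable in polynomial time for every constant $c$. Under the same hypothesis, this fails when $c$ is a computable, nondecreasing, unbounded function of $k$, even if time $f(k)N^{O(1)}$ is allowed for a computable $f$.

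Third, for $0<a\leq1$, the ratio $n^{1-a}$ is attainable in time $2^{O(n^a)}N^{O(1)}$. It is not attainable in time $2^{n^{a-\varepsilon}}N^{O(1)}$, assuming the randomized form of the Satisfiability Hypothesis of R.E. Stearns and H.B. Hunt \cite{StHu90}.

Both hypotheses go beyond $\mathrm{P}\neq\mathrm{NP}$. One should not expect NP-hardness at the first threshold, because the ratio $n/\log^2n$ is attainable in quasi-polynomial time. Our hard instances have long left sides, and their size is not bounded by one fixed power of $n$. We claim nothing for inputs restricted in those ways.

Following \cite{Bic22}, we pass through the minimum cardinality generator problem of C.L. Lucchesi and S.L. Osborn \cite{LuOs78}. Section \ref{GenS} contains the main step, a randomized reduction from the clique problem that creates a nearly linear gap. Related gaps for monotone circuits are due to D. Marx \cite{Marx13} and to V. Guruswami et al. \cite{GLRZ26}; the latter exclude fixed-parameter $n^{o(1)}$-approximations at depth four, assuming $\mathrm{W}[2]\neq\mathrm{FPT}$. We borrow two tools: threshold graphs, which B. Lin used for the biclique problem \cite{Lin18}, and the storage of a set as a union of random subsets of a small table \cite{Bloom70,BMRV02}. We combine them with a derivation process that sustains itself if there is a clique and dies out otherwise. Section \ref{OptS} transfers the gap to convex geometries and proves the lower bounds (Theorem \ref{MainT}). Section \ref{AlgS} gives the algorithms (Theorem \ref{AlgT}).

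\section{Definitions and Background Theorems}

All ground sets are finite, and logarithms have base $2$. An \emph{implication} on $X$ is a pair $A\to B$ of subsets of $X$ with $B\neq\emptyset$. Its \emph{size} is $|A|+|B|$. A set $F$ \emph{respects} it if $A\not\subseteq F$ or $B\subseteq F$. Given a set $\Sigma$ of implications, the sets that respect all of them are called \emph{closed}, and $\phi(A)$ denotes the least closed superset of $A$. We call $\Sigma$ a \emph{basis} of the closure system $\langle X,\phi\rangle$. Closures can be computed in polynomial time, so one can also test in polynomial time whether two bases define the same system.

We write $\|\Sigma\|$ for the total size of the implications in $\Sigma$, and $\opt(\Sigma)$ for the least total size of an equivalent basis. The \emph{input size} is $N=|X|+\|\Sigma\|$. A set $S$ with $\phi(S)=X$ is a \emph{generator}, and $\gamma(\Sigma)$ is the least cardinality of a generator.

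A closure system is a \emph{convex geometry} if $\emptyset$ is closed and every closed set other than $X$ can be enlarged by one element to a closed set. In a convex geometry, every closed set $C$ has a subset $\ex(C)$, its set of \emph{extreme points}, such that $\phi(A)=C$ holds exactly when $\ex(C)\subseteq A\subseteq C$ \cite{EdJa85}.

Fix a basis $\Sigma$ of a convex geometry, and let $\mathcal E$ be the family of closures of its left sides. For a closed set $C$, put
\[
\Sigma_{<C}=\{(A\to B)\in\Sigma:\phi(A)\subsetneq C\}.
\]
A set $S\subseteq C$ \emph{completes} $C$ if the closure of $\ex(C)\cup S$ under $\Sigma_{<C}$ is $C$. Let $\mu(C)$ be the least cardinality of such a set. The next lemma is a form of \cite[Theorem 1]{MNV26}, which builds on \cite{Wild94,Ada17}. We include a proof.

\begin{lem}\label{StrL}
With this notation, the following hold.
\begin{enumerate}
\item If $S_C$ completes $C$ for each $C\in\mathcal E$, then the implications $\ex(C)\to S_C$ with $S_C\neq\emptyset$ form a basis of the geometry.
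\item Let $\Sigma^*$ be any basis of the geometry and $C$ a closed set. The union of all $B$ with $(A\to B)\in\Sigma^*$ and $\phi(A)=C$ completes $C$.
\end{enumerate}
Consequently, an optimum basis consists of one implication of size $|\ex(C)|+\mu(C)$ for each closed set $C$ with $\mu(C)>0$.
\end{lem}

\begin{proof}
(1) The new implications hold in the geometry. Let $F$ respect them. We show by induction on $|\phi(A)|$ that $F$ respects each $(A\to B)\in\Sigma$. Suppose $A\subseteq F$, and put $C=\phi(A)$. Then $F$ contains $\ex(C)$ and hence $S_C$. By induction $F$ respects $\Sigma_{<C}$, so $F\supseteq C\supseteq B$.

(2) Let $S$ be this union, and let $F\subseteq C$ be the closure of $\ex(C)\cup S$ under $\Sigma_{<C}$. Take $(A\to B)\in\Sigma^*$ with $A\subseteq F$. If $\phi(A)=C$, then $B\subseteq S\subseteq F$. Otherwise $\phi(A)\subsetneq C$, so computing $\phi(A)$ from $\Sigma$ uses only implications of $\Sigma_{<C}$. Hence $B\subseteq\phi(A)\subseteq F$. Thus $F$ is closed, and $F=C$.

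By (2), a closed set $C$ with $\mu(C)>0$ lies in $\mathcal E$. Also by (2), every basis has implications whose left sides have closure $C$, and their right sides have at least $\mu(C)$ elements in total. Each of these left sides contains the nonempty set $\ex(C)$. Together with (1), this gives the last statement.
\end{proof}

The \emph{width} of a convex geometry is the largest size of an implication in an optimum basis, or $0$ if that basis is empty. By Lemma \ref{StrL}, it does not depend on the optimum basis chosen.

An algorithm \emph{has ratio $r$} if, given a basis $\Sigma$ of a convex geometry, it returns an equivalent basis of total size at most $r\cdot\opt(\Sigma)$. Ratios below $1$ are read as $1$. In the lower bounds, the algorithm may be randomized and need only succeed with probability $9/10$.

We use two hypotheses about bounded-error randomized algorithms.
\begin{itemize}
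\item[(W)] There is no computable $f$ for which the existence of a $b$-clique in an $M$-vertex graph can be decided in time $f(b)M^{O(1)}$.
\item[(S)] There is no $\delta>0$ for which satisfiability of CNF formulas of size $s$ can be decided in time $2^{O(s^{1-\delta})}$.
\end{itemize}
Hypothesis (W) is the randomized form of $\mathrm{W}[1]\neq\mathrm{FPT}$ \cite{DoFe95}. We may assume in it that the graph comes with a partition into $b$ independent sets: take $b$ copies of the vertex set, and join vertices in different copies when their originals are adjacent. Hypothesis (S) is the randomized Satisfiability Hypothesis \cite{StHu90}. See \cite{MIT26} for the use of the Satisfiability Hypothesis in place of the Exponential Time Hypothesis, which we do not assume.

\section{A Gap for the Minimum Cardinality Generator Problem}\label{GenS}

\begin{lem}\label{GenL}
Let $b\geq3$, $n$, $t$ and $L\geq n^2$ be positive integers. Put $\rho=L^{600b^5/t}$, and suppose that $n\geq720b^3\rho t$. Let $G$ be a $b$-partite graph with at most $L^{b^2}$ vertices. In randomized time $L^{O(b^2)}$ one can construct a set $\Sigma$ of at most $L^{28b^2}$ implications on $n$ points, with distinct nonempty left sides, such that the following hold with probability at least $9/10$.
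\begin{enumerate}
\item Every implication of $\Sigma$ has size at most $6t$.
\item If $G$ has a $b$-clique, then $\gamma(\Sigma)\leq6b^2t$.
\item If $G$ has no $b$-clique, then $\gamma(\Sigma)\geq n/(21600\,b^6\rho)$.
\end{enumerate}
\end{lem}

\begin{proof}
We first define derivation rules on a large set of tokens, and then store the tokens in a set of $n$ points. Let $V$ be the vertex set of $G$, and put
\[
D=5b^2,\qquad \Lambda=30b^3,\qquad K=\left\lfloor\frac{n}{6\Lambda\rho t}\right\rfloor.
\]
The assumptions give $4\leq K\leq n$ and $D<L$.

Take disjoint sets $W_1,\dots,W_D$, each of $L^{8b^2+1}$ new objects called \emph{names}, and let $W$ be their union. \emph{Link} each pair in $V\times W$ independently with probability $L^{-8b}$. Write $e(A,B)$ for the number of links between $A\subseteq V$ and $B\subseteq W$. Assign to each $j\in\{1,\dots,D\}$ a pair $\pi(j)$ of distinct parts of $G$, so that every pair is assigned at least once.

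A \emph{token} is a pair $(y,i)$ with $y\in V\cup W$ and $0\leq i\leq LD$. For $i\geq1$, its \emph{predecessor} is $(y,i-1)$. There are more than $n$ tokens and at most $2L^{8b^2+4}\leq L^{9b^2}$ of them. For $0\leq\tau<L$ and $1\leq j\leq D$, put $i=\tau D+j$ and introduce the following \emph{rules}.
\begin{itemize}
\item From $(w,i-1)$, $(v,\tau D)$ and $(v',\tau D)$ derive $(w,i)$, whenever $vv'$ is an edge of $G$ between the parts in $\pi(j)$ and the name $w$ is linked to both $v$ and $v'$.
\item From $(v,i-1)$ and $(w,\tau D)$ derive $(v,i)$, whenever the vertex $v$ is linked to the name $w\in W_j$.
\end{itemize}
A member of a set $F$ of tokens is \emph{supported} in $F$ if it is the conclusion of a rule whose premises lie in $F$. In that case its predecessor lies in $F$.

Let $X$ have $n$ elements. For each token $f$, let $H(f)$ be the set of values of $t$ uniform draws from $X$. All draws are independent of each other and of the links. Write $H(F)=\bigcup_{f\in F}H(f)$. For each rule, with premise set $R$ and conclusion $f$, take the implication
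\[
H(R)\to H(f).
\]
Obtain $\Sigma$ by merging implications with the same left side. A rule is determined by the ordered list of its two or three premises, so $|\Sigma|\leq2L^{27b^2}\leq L^{28b^2}$. The construction takes time $L^{O(b^2)}$.

\begin{clm}\label{SparseC}
With probability at least $1-3/L$, all $A\subseteq V$ and $B\subseteq W$ with $|A|,|B|\leq n$ satisfy
\begin{equation}\label{SparseE}
e(A,B)\leq b|A|+(b+\tfrac12)|B|.
\end{equation}
\end{clm}

\begin{clm}\label{DecayC}
Suppose that the event of Claim \ref{SparseC} occurs and that $G$ has no $b$-clique. Then every set $F$ of at most $n$ tokens has at least $|F|/\Lambda$ unsupported members.
\end{clm}

\begin{clm}\label{HashC}
With probability at least $1-1/L$, every set $F$ of at most $K$ tokens satisfies $|H(F)|\geq(1-\frac1{2\Lambda})t|F|$.
\end{clm}

\begin{proof}[Proof of Claim \ref{SparseC}]
Fix $A$ and $B$ of cardinalities $\alpha,\beta\leq n$, not both zero. They have at least $j$ links with probability at most $(n^2L^{-8b})^j\leq L^{-(8b-1)j}$. Since
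\[
(8b-1)b\geq b^2+1\quad\text{and}\quad(8b-1)(b+\tfrac12)\geq8b^2+3,
\]
they violate \eqref{SparseE} with probability at most $L^{-(b^2+1)\alpha-(8b^2+3)\beta}$. There are at most $L^{b^2\alpha+(8b^2+2)\beta}$ pairs with these cardinalities. The total failure probability is therefore at most $\sum_{(\alpha,\beta)\neq(0,0)}L^{-\alpha-\beta}\leq3/L$.
\end{proof}

\begin{proof}[Proof of Claim \ref{DecayC}]
Let $u$ be the number of unsupported members of $F$. Call a member of $F$ of the form $(y,\tau D)$ a \emph{checkpoint}. It is \emph{earned} if $\tau\geq1$ and all tokens $(y,i)$ with $(\tau-1)D<i\leq\tau D$ are supported members of $F$. Following predecessors from an unearned checkpoint leads to an unsupported member of $F$ in this range; when $\tau=0$, it is the checkpoint itself. Distinct checkpoints lead to distinct tokens, so at most $u$ checkpoints are unearned.

Let $A_\tau$ and $B_\tau$ be the sets of vertices and of names $y$, respectively, with $(y,\tau D)\in F$. Let $A^*_\tau\subseteq A_\tau$ and $B^*_\tau\subseteq B_\tau$ correspond to the earned checkpoints. All these sets have at most $n$ elements.

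Take $w\in B^*_{\tau+1}$. For each pair of parts of $G$, the vertices of $A_\tau$ linked to $w$ include both ends of an edge between those parts. In particular they meet every part. If there were only $b$ of them, they would form a clique. Hence there are at least $b+1$, and \eqref{SparseE} gives
\[
(b+1)|B^*_{\tau+1}|\leq b|A_\tau|+(b+\tfrac12)|B^*_{\tau+1}|,
\quad\text{so}\quad |B^*_{\tau+1}|\leq2b|A_\tau|.
\]
Each $v\in A^*_{\tau+1}$ is linked to a name in $B_\tau\cap W_j$ for every $j$. Using \eqref{SparseE} and $D-b\geq4b(b+\frac12)$, we get
\[
D|A^*_{\tau+1}|\leq b|A^*_{\tau+1}|+(b+\tfrac12)|B_\tau|,
\quad\text{so}\quad |A^*_{\tau+1}|\leq\frac{|B_\tau|}{4b}.
\]
Put $\alpha=\sum_\tau|A_\tau|$ and $\beta=\sum_\tau|B_\tau|$. Summing over $\tau$ yields
\[
\beta\leq2b\alpha+u\quad\text{and}\quad\alpha\leq\frac{\beta}{4b}+u.
\]
Therefore $\beta\leq(4b+2)u$ and $\alpha\leq3u$.

From any member of $F$, following predecessors for fewer than $D$ steps leads to a checkpoint or to an unsupported member of $F$. Thus
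\[
|F|\leq D(\alpha+\beta+u)\leq5b^2(4b+6)u\leq\Lambda u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim \ref{HashC}]
Fix a set of $m$ tokens, where $1\leq m\leq K$, and expose its $tm$ draws in order. Whatever the earlier draws are, the next one repeats an earlier value with probability at most $tK/n$. Put $j=\lceil tm/(2\Lambda)\rceil$. The probability of at least $j$ repetitions is at most
\[
\binom{tm}{j}\Bigl(\frac{tK}{n}\Bigr)^{j}
\leq\Bigl(\frac{3tm}{j}\cdot\frac{tK}{n}\Bigr)^{j}
\leq\Bigl(\frac{6\Lambda tK}{n}\Bigr)^{j}
\leq\rho^{-j}\leq L^{-10b^2m}.
\]
There are at most $L^{9b^2m}$ such sets, and $\sum_{m\geq1}L^{-b^2m}\leq1/L$.
\end{proof}

We now prove the three assertions. For (1), assume the event of Claim \ref{HashC}. A left side has at most $3t$ elements, whereas any four tokens cover more than $3t$ elements. So a left side contains $H(f)$ for at most three tokens $f$. The predecessor of the conclusion of a rule is one of its premises. Hence the rules with a given left side have at most three different conclusions, and the merged right side has at most $3t$ elements.

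For (2), fix a $b$-clique. A given name is linked to all its vertices with probability $L^{-8b^2}$. Except with probability at most $D\exp(-L)$, every $W_j$ contains such a name $w_j$. Let $J$ consist of the clique and $w_1,\dots,w_D$. By induction on $i$, the rules derive every token $(y,i)$ with $y\in J$ from the set $F_0=\{(y,0):y\in J\}$. The tokens belonging to one fixed vertex of the clique make at least $L\geq n^2$ draws. These draws cover $X$, except with probability at most $n\exp(-n)$. In that case $H(F_0)$ is a generator, and $|H(F_0)|\leq(b+D)t\leq6b^2t$.

For (3), assume the events of Claims \ref{SparseC} and \ref{HashC}, and let $S$ be a generator. Starting from $F=\emptyset$, add tokens $f\notin F$ one at a time, for as long as one of the following steps is possible:
\begin{itemize}
\item add $f$ if $H(f)\subseteq S\cup H(F)$;
\item add $f$ if it is the conclusion of a rule with premises in $F$.
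\end{itemize}
When neither is possible, $S\cup H(F)$ respects $\Sigma$. It then equals $X$, and $F$ contains every token. So there is a moment at which $|F|=K$. At that moment the tokens added by the second kind of step are supported in $F$, and by Claim \ref{DecayC} there are at most $(1-1/\Lambda)K$ of them. The first kind of step does not enlarge $S\cup H(F)$. Therefore
\[
\Bigl(1-\frac1{2\Lambda}\Bigr)tK\leq|H(F)|\leq|S|+\Bigl(1-\frac1\Lambda\Bigr)tK.
\]
As $K\geq n/(12\Lambda\rho t)$, it follows that
\[
|S|\geq\frac{tK}{2\Lambda}\geq\frac{n}{24\Lambda^2\rho}=\frac{n}{21600\,b^6\rho}.
\]
The total failure probability is at most $4/L+D\exp(-L)+n\exp(-n)<1/10$.
\end{proof}

\section{Lower Bounds for Optimum Bases of Convex Geometries}\label{OptS}

Bichoupan's reduction \cite{Bic22} adds switching elements to the left sides of a basis. The result is a convex geometry in which a minimum generator appears as one right side of an optimum basis. We use the same idea, but we need many such right sides, so that they dominate the total size. We obtain them by using all $h$-element subsets of two new sets as switches.

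\begin{lem}\label{TransL}
Let $\Sigma$ be a set of implications on $n$ points, with distinct nonempty left sides and with sizes at most $\omega$, where $\omega\geq2$. Let $1\leq h\leq n-2$, and suppose that $m=\binom nh\geq n(\|\Sigma\|+n)$. In time $m^{O(1)}$ one can construct a basis $\Sigma'$ of a convex geometry on $4n$ points such that
\[
m^2\gamma(\Sigma)\leq\opt(\Sigma')\leq m^2(\gamma(\Sigma)+2h+1).
\]
The width of this geometry is at most $2h+\max\{\gamma(\Sigma),\omega\}$.
\end{lem}

\begin{proof}
Let $X$ be the ground set of $\Sigma$, and let $X'=\{x':x\in X\}$ be a disjoint copy. For $B\subseteq X$, write $B'$ for its copy. Let $Y$ and $Z$ be two further disjoint sets of $n$ points. Below, $P$ and $Q$ range over the $h$-element subsets of $Y$ and of $Z$. The basis $\Sigma'$ has three types of implications:
\begin{itemize}
\item[(I)] $P\cup A\to B'$ for each $(A\to B)\in\Sigma$;
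\item[(II)] $Q\cup\{x'\}\to\{x\}$ for each $x\in X$;
\item[(III)] $P\cup Q\to X\cup X'$.
\end{itemize}

\begin{clm}\label{ConvC}
The closure system defined by $\Sigma'$ is a convex geometry.
\end{clm}

\begin{clm}\label{CostC}
The stated bounds on $\opt(\Sigma')$ and on the width hold.
\end{clm}

\begin{proof}[Proof of Claim \ref{ConvC}]
No left side is empty, so $\emptyset$ is closed. Let $C$ be a closed proper subset of the ground set. If $X\cup X'\subseteq C$, then every superset of $C$ is closed. Otherwise, by (III), $|C\cap Z|<h$ or $|C\cap Y|<h$.

Suppose $|C\cap Z|<h$. After an element of $X\cup X'$ is added to $C$, only implications of type (I) can apply. Their left sides avoid $X'$, so any element of $X'\setminus C$ can be added. If there is none, then $C$ contains all their right sides, and any element of $X\setminus C$ can be added. When $|C\cap Y|<h$, the same argument applies to type (II), with $X$ and $X'$ exchanged.
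\end{proof}

\begin{proof}[Proof of Claim \ref{CostC}]
The closure of $P\cup Q$ is $C=P\cup Q\cup X\cup X'$, so $\ex(C)\subseteq P\cup Q$. Let $S$ complete $C$, and let $F$ be the closure under $\Sigma$ of $\{x\in X:x\in S\text{ or }x'\in S\}$. The set $P\cup Q\cup F\cup F'$ contains $\ex(C)\cup S$ and respects types (I) and (II). No implication of type (III) belongs to $\Sigma'_{<C}$. Hence $F=X$ and $|S|\geq\gamma(\Sigma)$. There are $m^2$ such sets $C$, so Lemma \ref{StrL} gives the lower bound.

Now let $S$ be a minimum generator for $\Sigma$, and replace each implication of type (III) by $P\cup Q\to S'$. Consider the closure of $P\cup Q$ under the new implications. The set of $x\in X$ for which it contains both $x$ and $x'$ includes $S$ and respects $\Sigma$, so it is $X$. Thus the new basis is equivalent to $\Sigma'$. Types (I) and (II) have total size at most $m(h+2)(\|\Sigma\|+n)\leq m^2$, which gives the upper bound.

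The closure of $P\cup A$ adds only elements of $X'$, and the closure of $Q\cup\{x'\}$ adds only $x$. It follows that the left sides of the new basis have pairwise distinct closures. By Lemma \ref{StrL}, the width is then at most the largest size of an implication in this basis.
\end{proof}

The two claims prove the lemma.
\end{proof}

\begin{lem}\label{GapL}
Let $b\geq3$, $n$, $t$ and $L\geq n^2$ be positive integers, and let $r\geq1$ satisfy
\begin{equation}\label{GapE}
\frac nr\geq2\cdot10^5\,b^8\,t\,L^{600b^5/t}.
\end{equation}
Given a $b$-partite graph $G$ with at most $L^{b^2}$ vertices, one can construct in randomized time $L^{O(b^2)}$ an integer $T$ and a basis $\Sigma'$ of a convex geometry on $4n$ points, such that the following hold with probability at least $9/10$.
\begin{enumerate}
\item If $G$ has a $b$-clique, then $\opt(\Sigma')\leq T$ and the width is at most $7b^2t$.
\item If $G$ has no $b$-clique, then $\opt(\Sigma')>rT$.
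\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{GapE}, Lemma \ref{GenL} applies. Its output satisfies $n(\|\Sigma\|+n)\leq3n^2L^{28b^2}\leq L^{30b^2}$. Let $h$ be least with $m=\binom nh\geq L^{30b^2}$. Since
\[
\binom nt\geq(n/t)^t\geq\rho^t=L^{600b^5},
\]
we have $1\leq h\leq t\leq n-2$. By minimality, $m\leq nL^{30b^2}$. Apply Lemma \ref{TransL}, and put $T=7b^2tm^2$.

Assume the conclusions of Lemma \ref{GenL}, so that we may take $\omega=6t$. If $G$ has a $b$-clique, then both $\opt(\Sigma')/m^2$ and the width are at most $6b^2t+2t+1\leq7b^2t$. Otherwise \eqref{GapE} gives
\[
\opt(\Sigma')\geq\frac{m^2n}{21600\,b^6\rho}>7b^2tm^2r.\qedhere
\]
\end{proof}

\begin{thm}\label{MainT}
The following statements hold for the optimum basis problem on convex geometries with $n$ points and input size $N$. In (a) and (b), $c$ is any computable, nondecreasing, unbounded function with positive integer values.
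\begin{itemize}
\item[(a)] Under \textup{(W)}, no polynomial-time algorithm has ratio $n/(c(n)\log n)$.
\item[(b)] Under \textup{(W)}, no algorithm that is given an upper bound $k$ on the width has ratio $n^{1-c(k)/k}$ and running time $f(k)N^{O(1)}$ with $f$ computable.
\item[(c)] Let $g$ be a nondecreasing integer function, computable in time $n^{O(1)}$, with $g(2n)=O(g(n))$. Suppose that $(\log n)^{1+\eta}\leq g(n)\leq n$ for some $\eta>0$ and all large $n$. Under \textup{(S)}, no algorithm has ratio $n/g(n)$ and running time $2^{O(g(n)^{1-\varepsilon})}N^{O(1)}$ with $\varepsilon>0$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that such an algorithm exists. In each case we choose parameters satisfying \eqref{GapE}, with $r$ at least the ratio of the algorithm on $4n$ points. We run the algorithm on the basis $\Sigma'$ of Lemma \ref{GapL} for its allotted time. We accept if it returns a basis equivalent to $\Sigma'$ of total size at most $rT$. This decides whether $G$ has a $b$-clique, with error probability at most $1/5$. Since the output is checked, no bound on the width is needed when there is no clique. Let $M$ be the number of vertices of $G$.

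(a) Put
\[
L=n^2,\qquad t=600b^5\lceil\log L\rceil,\qquad r=\frac{n}{4\cdot10^5\,b^8t}.
\]
Then $L^{600b^5/t}\leq2$, so \eqref{GapE} holds. Also $r=\Omega(n/(b^{13}\log n))$. Hence there is a computable $n_0(b)$ such that
\[
r\geq\max\Bigl\{1,\frac{4n}{c(4n)\log(4n)}\Bigr\}\quad\text{for all }n\geq n_0(b).
\]
Take $n=\max\{n_0(b),\lceil M^{1/b^2}\rceil\}$, so that $M\leq L^{b^2}$. The whole procedure takes time $n^{O(b^2)}\leq(2n_0(b))^{O(b^2)}M^{O(1)}$, contrary to (W).

(b) We may assume $c(k)\leq k$. Compute from $b$ an integer $t$ for which $k=7b^2t$ satisfies $c(k)\geq16800\,b^7$. Put $\theta=c(k)/k$, $L=n^2$ and $r=\lceil(4n)^{1-\theta}\rceil$. Then
\[
\frac nr\geq\frac{n^\theta}{8}
\quad\text{and}\quad
L^{600b^5/t}=n^{8400b^7/k}\leq n^{\theta/2}.
\]
So \eqref{GapE} holds for all $n\geq n_0(b)$, for some computable $n_0$. Choose $n$ as in (a). If $G$ has a $b$-clique, Lemma \ref{GapL} supplies the required bound $k$ on the width. The running time is at most $f(k)(2n_0(b))^{O(b^2)}M^{O(1)}$, again contrary to (W).

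(c) We may assume $\varepsilon<1$. Fix a rational $\delta>0$ so small that
\[
\frac{1+11\delta}{1+\eta}\leq1-3\delta
\quad\text{and}\quad
(1+11\delta)(1-\varepsilon)\leq1-\delta.
\]
Given a CNF formula of large size $s$, convert it to an equisatisfiable 3-CNF formula with $O(s)$ clauses. Split the clauses into $b=\lceil s^\delta\rceil$ groups of $O(s/b)$ clauses. The $i$th part of $G$ consists of the assignments to the variables of the $i$th group that satisfy that group. Vertices in different parts are adjacent when they agree on their common variables. Then $M=2^{O(s/b)}$, and $G$ has a $b$-clique exactly when the formula is satisfiable.

Let $n$ be least with $g(4n)\geq b^{11}s$. The assumptions on $g$ give $g(4n)=O(b^{11}s)$ and
\[
\log n\leq g(4n)^{1/(1+\eta)}=O(s/b^3).
\]
Let $L$ be the least power of $2$ with $L\geq n^2$ and $L^{b^2}\geq M$, so that $\log L=O(s/b^3)$. Put $t=600b^5\log L=O(b^2s)$ and $r=4n/g(4n)$. The left side of \eqref{GapE} is at least $b^{11}s/4$, while the right side is $O(b^{10}s)$. So \eqref{GapE} holds for large $s$. The total running time is
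\[
2^{O(s/b)}\cdot2^{O((b^{11}s)^{1-\varepsilon})}=2^{O(s^{1-\delta})},
\]
contrary to (S).
\end{proof}

Part (c) applies to $g(n)=\lfloor n^a\rfloor$ with rational $0<a\leq1$, to $g(n)=\lfloor(\log n)^a\rfloor$ with integer $a\geq2$, and to constant ratios. The statement in the introduction for real $a$ follows by taking a slightly smaller rational exponent.

The canonical basis can be computed in polynomial time from any basis; see \cite{BCM26}. Theorem \ref{MainT} therefore also holds when the input must be the canonical basis, which is the form of the problem posed in \cite{Ada17}.

\section{Matching Approximation Algorithms}\label{AlgS}

The upper bounds combine Lemma \ref{StrL} with the standard device of searching over blocks of a partition, as in \cite{Hal00,CKW09}.

\begin{thm}\label{AlgT}
For $1\leq r\leq n$, an optimum basis of a convex geometry on $n$ points can be approximated with ratio $r$ in deterministic time $2^{O(n/r)}N^{O(1)}$. If an upper bound $k$ on the width is given, time $(n/r)^kN^{O(1)}$ also suffices.
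\end{thm}

\begin{proof}
Partition the ground set into $q\leq3n/r$ blocks of at most $\lfloor r\rfloor$ elements. For each $C\in\mathcal E$, compute $\ex(C)=\{x\in C:x\notin\phi(C\setminus\{x\})\}$. For each union $U$ of blocks, including the empty union, test in polynomial time whether $U\cap C$ completes $C$. Let $S_C$ be a smallest set that passes the test.

A smallest set completing $C$ meets at most $\mu(C)$ blocks. The union of these blocks, intersected with $C$, also completes $C$. Hence $|S_C|\leq r\mu(C)$. By Lemma \ref{StrL}, the implications $\ex(C)\to S_C$ with $S_C\neq\emptyset$ form a basis of total size at most $r\cdot\opt(\Sigma)$.

There are $2^q$ unions. If the width is at most $k$, then $\mu(C)\leq k$, and only unions of at most $k$ blocks need to be tried. Their number is at most
\[
\sum_{j=0}^k\frac{q^j}{j!}\leq\Bigl(\frac nr\Bigr)^k\sum_{j\geq0}\frac{3^j}{j!}=O\bigl((n/r)^k\bigr).\qedhere
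\]
\end{proof}

For constant $c$, the ratios $n/(c\log n)$ and $n^{1-c/k}$ are thus attainable in polynomial time, matching parts (a) and (b) of Theorem \ref{MainT}. The ratio $n/g(n)$ is attainable in time $2^{O(g(n))}N^{O(1)}$, so the power of $g(n)$ in part (c) is best possible.

\end{document}
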